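\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\newcommand{\C}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\title{Dividing a Network without Breaking a Community:\\ Sharp Thresholds below Exact Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed community detection starts by cutting a network into pieces, and it relies on no community being cut. This is usually guaranteed by recovering a prescribed grouping of the communities. We ask how much signal is needed when the procedure may choose which communities go together. With polynomially many communities, this task has a threshold of its own. For homogeneous stochastic block models in which each community is linked to boundedly many others, we determine the threshold exactly. It is given by a shifted Chernoff--Hellinger divergence, and it is attained by an algorithm whose running time is almost linear in the number of nodes. We also determine the threshold for the planted partition model. In both models there is a range of parameters in which the network can be divided without separating a single node from its community, although neither the communities nor any prescribed grouping of them into pieces of the same capacity can be recovered exactly.
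\end{abstract}

\section{Introduction}\label{sec:intro}

The nodes of social, transportation and citation networks tend to fall into communities, and the stochastic block model (SBM) \citep{holland} is the standard description of this structure. When the number $K$ of communities is large, fitting the model to the whole network is expensive, and it is attractive to hand pieces of the network to separate machines. For example, \citet{mukherjee} cluster small subgraphs and patch the results together. \citet{source} instead look for disjoint pieces that leave every community whole. They assume that the communities form groups, with link probabilities above the network average inside groups and below it across groups. They show that such a grouping is unique. For a fixed number of groups, they prove that the maximizer of modularity recovers it exactly once the average degree is of larger order than $\log n$, where $n$ is the number of nodes.

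That guarantee combines two requirements: no community is cut, and the pieces agree with one particular grouping. A distributed method needs only the first. We call a division \emph{intact} if every community lies inside a single piece. The distinction matters because a network may have no natural groups of the size that a machine can hold. Think of regions on a map, each linked to the regions next to it. No boundary is distinguished, yet any sufficiently small union of regions is an acceptable piece. \emph{How strong must the signal be for an intact division to be found? Is less signal needed than for recovering the communities, or the best prescribed grouping of them?}

Sharp results are available when the target is prescribed. The threshold for exact recovery of two communities is due to \citet{abh} and \citet{mns}. For fixed $K$, \citet{as} showed that a given grouping can be recovered exactly if and only if communities in different groups have Chernoff--Hellinger divergence at least $1$. Recovery with growing $K$ has been studied by \citet{agarwal}, \citet{chenxu}, \citet{zhangzhou}, \citet{gosgens} and \citet{guo}, among others. Closest in spirit to our question is the non-splitting property of \citet{jin}: the spectral method SCORE, run with too few clusters, returns unions of communities. It is proved under conditions that also give exact recovery. We know of no earlier work that determines the threshold for intact division or separates it from the recovery threshold.

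In this paper we do both, for communities of size $n^{\sigma+o(1)}$ with $0<\sigma<1$. In our main setting, degrees are of order $\log n$, each community is linked to boundedly many others, and the model is homogeneous in the sense of Condition~\ref{cond:hom}. Let $D_t$, $0\le t\le1$, be the Chernoff--Hellinger function of two neighboring communities. Suppose that about $n^{\beta}$ pairs of neighboring communities must be separated to obtain pieces of the required size. We show that a prescribed grouping can be recovered only if $D_{1/2}-\beta\ge\sigma$. By contrast, above the threshold for isolated nodes, the sharp condition for intact division is
\[
\max_{0\le t\le 1}\{D_t-\beta t\}>\sigma .
\]
Taking $t=1/2$ shows that the freedom to choose the grouping removes at least half of the penalty $\beta$. In one example of Section~\ref{sec:examples}, recovery needs average degree at least $\frac73\log n$, while intact division is possible at $(1+\varepsilon)\log n$. Our algorithm attains the threshold in time $n^{1+o(1)}$. We also find the sharp threshold for the planted partition model, where it always lies strictly below the recovery threshold.

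The gain has a simple source. If a node might belong to either of two communities, we need not decide between them, because we can place both in the same piece. Each such decision ties two communities together, and the method works until the ties percolate. Declining to decide improves error exponents in the erasure and list decoding of \citet{forney}, and our lists borrow that idea. Here the number of affordable ties, and the number of nodes that need protection, are set by the geometry of the communities. We prove that no other strategy does better.

Section~\ref{sec:model} introduces the model and a general obstruction to intact division. Section~\ref{sec:alg} presents the algorithm and Section~\ref{sec:theory} states the thresholds. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:concl} lists open problems. The longer proofs are collected in the Appendix.

\section{SBM with Many Communities and Intact Divisions}\label{sec:model}

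The nodes $v=1,\dots,n$ have independent labels $c_v$, uniform on $[K]=\{1,\dots,K\}$. The communities are $\C_k=\{v:c_v=k\}$. Their expected size is
\[
s=n/K=n^{\sigma+o(1)},\qquad 0<\sigma<1,
\]
so that $K=n^{\kappa+o(1)}$ with $\kappa=1-\sigma$. Given $c$, distinct nodes $u,v$ are linked independently with probability $B_{c_uc_v}$, where $B=(\log n/s)\,Q$ and $Q=Q_n$ is a symmetric nonnegative $K\times K$ matrix. Thus a node of $\C_j$ has about $Q_{jk}\log n$ neighbors in $\C_k$. We write $A$ for the adjacency matrix, and ``whp'' for ``with probability tending to one''.

A \emph{division of capacity $L$} is a partition of the nodes into pieces with at most $Ls$ nodes each. Throughout,
\[
L=L_n\to\infty\quad\text{and}\quad L\le(1-\varepsilon_0)K\ \text{ for a fixed }\varepsilon_0>0 .
\]
Intact division is \emph{achievable} if some procedure, given $A$, outputs an intact division of capacity $L$ whp. A task is \emph{impossible} if every randomized procedure succeeds with probability tending to zero, even when it is also given $Q$ and the labels of all nodes $v\le n/2$. These extra labels ensure that our negative results are not caused by symmetries of $Q$. We call the nodes $v>n/2$ \emph{hidden}.

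Except in Section~\ref{sec:ppm}, we work under the following condition. It does not require the communities to be assortative.

\begin{condition}\label{cond:local}
There is a constant $C\ge2$ such that every row of $Q$ has at most $C$ nonzero entries, all of them in $[1/C,C]$, and $Q$ is invertible with operator norm $\|Q^{-1}\|\le C$.
\end{condition}

Under Condition~\ref{cond:local}, every nonzero link probability exceeds the network average. The groups of \citet{source} therefore exist only if $Q$ is block diagonal. We are mainly interested in the remaining case.

Let $S_j=\{l:Q_{jl}>0\}$ and $d_j=\sum_lQ_{jl}$. The \emph{community graph} $H$ on $[K]$ joins $j\ne k$ when $S_j\cap S_k\ne\emptyset$. Its degrees are at most $C^2$. For any graph $\Gamma$ on $[K]$, let $\phi_\Gamma(L)$ be the least number of edges of $\Gamma$ cut by a partition of $[K]$ into classes of size at most $L$. For $j,k$ adjacent in $H$ and $\beta\ge0$, put
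\begin{align*}
D_t(j,k)&=(1-t)d_j+td_k-\sum_{l\in S_j\cap S_k}Q_{jl}^{1-t}Q_{kl}^{t},\qquad 0\le t\le1,\\
D^\beta(j,k)&=\max_{0\le t\le1}\{D_t(j,k)-\beta t\}.
\end{align*}
The case $\beta=0$ is the Chernoff--Hellinger divergence of \citet{as}. We also use the Poisson rate functions
\[
h(x,q)=x\log(x/q)-x+q,\qquad I_j(x)=\sum_l h(x_l,Q_{jl})\quad\text{for }x\in[0,\infty)^K,
\]
with $h(0,q)=q$, and $h(x,0)=\infty$ for $x>0$.

All our impossibility results come from Lemma~\ref{lem:stray}, which holds for every $Q$. Let $\pi_v(k)=P(c_v=k\mid A,\ c_u\text{ for }u\ne v)$. For a partition $\cP$ of $[K]$, define
\[
W(\cP)=\sum_{v\text{ hidden}}\ \ \sum_{k\text{ not in the $\cP$-class of }c_v}\pi_v(k).
\]

\begin{lemma}\label{lem:stray}
Let $\mathfrak P$ be a nonrandom family of partitions of $[K]$ such that $\min_{\cP\in\mathfrak P}W(\cP)\to\infty$ in probability. Then it is impossible to output an intact division that groups the communities according to some member of $\mathfrak P$.
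\end{lemma}

\begin{proof}
Fix a procedure. Let $\mathcal I$ be the event that its output is intact and all communities have at least three nodes. On $\mathcal I$, let $\hat\cP$ be the induced partition of $[K]$. For hidden $v$, let $\mathcal I_v\supseteq\mathcal I$ be the event that every set $\C_k\setminus\{v\}$ has at least two nodes and lies in one piece. Let $\mathcal S_v$ be the event that $\mathcal I_v$ holds and $v$ is separated from the rest of its community.

The events $\mathcal S_v$ are disjoint. Indeed, on $\mathcal S_v$ the set $\C_{c_v}\setminus\{u\}$ is split for every $u\ne v$, so $\mathcal I_u$ fails. The output and the event $\mathcal I_v$ are determined by $A$, the labels other than $c_v$, and the internal randomness of the procedure. Conditioning on these,
\[
P(\mathcal S_v)=E\Big[\one_{\mathcal I_v}\sum_{k:\ \C_k\setminus\{v\}\text{ is outside the piece of }v}\pi_v(k)\Big].
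\]
Replacing $\one_{\mathcal I_v}$ by $\one_{\mathcal I}$ and summing over $v$ gives $E[\one_{\mathcal I}W(\hat\cP)]\le1$. Hence, for every fixed $T$, the probability of success is at most $1/T+P(\min_{\mathfrak P}W<T)+o(1)$.
\end{proof}

\section{An Intact Division Algorithm}\label{sec:alg}

The algorithm first estimates how many neighbors each node has in each community. It then draws provisional boundaries in the community graph, and finally moves them away from ambiguous nodes. It is summarized in Algorithm~1.

\subsection{Estimating the Neighbor Profiles}

As in \citet{as} and \citet{gao}, we count the links from each node to rough estimates of the communities. As in \citet{gao}, those estimates are computed without the node itself. To avoid computing $K$ eigenvectors, we grow each estimate from a seed, in the manner of local clustering \citep{st}, with a polynomial approximation to a spectral projector \citep[cf.][]{tremblay}. Set
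\[
\eta=(\log\log n)^{-1/2},\qquad\zeta=(\log n)^{-1/3},\qquad\gamma_0=1/(5C^6),\qquad m=\lceil\eta\log n\rceil,
\]
and let $p(y)=P\{\mathrm{Bin}(m,y)\ge\gamma_0m/2\}$, a polynomial of degree at most $m$. The \emph{folds} $V_1,V_2,\dots$ are the residue classes of the nodes modulo $\lceil\log n\rceil$. Let $A_i$ be the adjacency matrix of the network with $V_i$ removed, and let
\[
F_i=p\big(A_i^2/(2C^2\log n)^2\big).
\]

\subsection{Drawing and Repairing the Boundaries}

If the provisional partition cuts $w$ edges of $H$, only $O(sw)$ nodes lie near a boundary. We give each node a list of candidate communities, just long enough that the lists of these $O(sw)$ nodes all contain the truth. Elsewhere a list may miss the truth without harm. Communities that share a list are then kept together.

\medskip
\hrule\smallskip
\noindent\textbf{Algorithm 1: Intact Division.} Input: $A$, $K$, $L$, $C$.
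\smallskip\hrule\smallskip
\noindent\textit{PART I: Profiles}
\begin{enumerate}
\item For each fold $V_i$, draw $\lceil K\log^2n\rceil$ uniform seeds $u\notin V_i$. For each seed form $X=\{v:(F_i)_{vu}\ge1/(2s)\}$. Keep $X$ if $\big||X|-s\big|\le\zeta s$ and $\one_X^TF_i\one_X\ge(1-\zeta)|X|$.
\item Call two kept sets equivalent if they share more than $s/2$ nodes. Number the classes $1,\dots,K$ in uniformly random order, and let $X_{ik}$ be a set of class $k$ obtained from $F_i$. Stop if this cannot be done.
\item For $v\in V_i$, let $y_{vk}$ be the number of neighbors of $v$ in $X_{ik}$, divided by $\log n$. Reset $y_{vk}$ to $0$ if it is at most $\eta$.
\item Let $\hat Q_{jk}$ be the mean of $y_{vk}$ over $v\in X_{1j}$, reset to $0$ if it is at most $1/(2C)$. Define $\hat H$ and $\hat I_k$ from $\hat Q$. Set $\hat c_v=\arg\min_k\hat I_k(y_v)$ and $L'=L/2$.
\end{enumerate}
\textit{PART II: Provisional Boundaries}
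\begin{enumerate}\setcounter{enumi}{4}
\item Partition $\hat H$ into classes of size at most $L'$ by recursive balanced cuts (Lemma~\ref{lem:cut}). Let $w$ be the number of edges cut.
\end{enumerate}
\textit{PART III: Repair}
\begin{enumerate}\setcounter{enumi}{5}
\item Set $\tau=\log\{s(1+w)\}/\log n+\sqrt\eta$ and $\cL_v=\{k:\hat I_k(y_v)\le\tau\}$. The \emph{tie graph} on $[K]$ joins two communities if they occur in a common list.
\item Move each component of the tie graph into the provisional class of one of its members. Put each node $v$ in the piece given by the new class of $\hat c_v$.
\item If all pieces have at most $Ls$ nodes, output them. Otherwise halve $L'$ and return to step 5, stopping if $L'<2$.
\end{enumerate}
\hrule

\subsection{Computational Cost}\label{sec:cost}

We count arithmetic operations. Whp all degrees are $O(\log n)$ and each community receives $O(\log^2n)$ seeds per fold. Applying $F_i$ to a vector takes at most $2m$ multiplications by $A_i$, and each community is linked to at most $C$ communities. So the work for one seed involves only $C^{O(m)}=n^{o(1)}$ communities and costs $sn^{o(1)}$. Step 1 therefore costs $n^{1+o(1)}$. For the same reason each node lies in $n^{o(1)}$ kept sets, so steps 2 and 3 can be done within the same bound by scanning nodes and edges. We will see that whp $\hat I_k(y_v)$ is finite for at most $C$ values of $k$, and that Parts II and III are run boundedly many times. With Lemma~\ref{lem:cut}, the total cost is $n^{1+o(1)}$ whp. For comparison, merely writing down $K$ eigenvectors takes $n^{1+\kappa+o(1)}$ operations.

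\section{Theoretical Properties}\label{sec:theory}

We first give criteria for general $Q$, then the sharp threshold that follows from them, and finally the threshold for the planted partition model.

\subsection{The Threshold for Intact Division}

Let $\Gamma_\beta(u)$ be the graph on $[K]$ formed by the edges $\{j,k\}$ of $H$ with $\min\{D^\beta(j,k),D^\beta(k,j)\}\le u$.

\begin{theorem}\label{thm:general}
Assume Condition~\ref{cond:local}, and fix $\beta\ge0$ and $0<\delta<1$.
\begin{enumerate}
\item[(a)] Suppose that $\min_jd_j\ge1+\delta$, that $\phi_H(\varepsilon L)\le n^{\beta+o(1)}$ for every fixed $\varepsilon>0$, and that the components of $\Gamma_\beta(\sigma+\delta)$ have bounded size. Then whp Algorithm~1 outputs an intact division of capacity $L$ in time $n^{1+o(1)}$.
\item[(b)] If $\phi_{\Gamma_\beta(\sigma-\delta)}\big((1+\delta)L\big)\ge n^{\beta-o(1)}$, then intact division is impossible.
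\end{enumerate}
\end{theorem}

Part (a) allows bounded clusters of communities that are hard to tell apart, and the algorithm is not given $\beta$ or $\delta$. The two parts meet when the closest pairs of communities are spread throughout the network, as the next condition requires. Section~\ref{sec:examples} verifies it for lattices and expanders.

\begin{condition}\label{cond:hom}
All $d_j$ equal a constant $d$. There is a function $D_t$, not depending on $n$, with $D_t(j,k)\ge D_t$ for all $t$ and all $j,k$ adjacent in $H$. Let $\Gamma$ consist of the edges of $H$ on which $D_t(j,k)=D_t(k,j)=D_t$ for all $t$. For some $\beta\ge0$ and $\delta>0$, and every fixed $\varepsilon>0$,
\[
\phi_\Gamma\big((1+\delta)L\big)\ge n^{\beta-o(1)}\qquad\text{and}\qquad\phi_H(\varepsilon L)\le n^{\beta+o(1)}.
\]
\end{condition}

\begin{theorem}\label{thm:sharp}
Assume Conditions~\ref{cond:local} and~\ref{cond:hom}. If
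\[
d>1\qquad\text{and}\qquad\max_{0\le t\le1}\{D_t-\beta t\}>\sigma,
\]
then Algorithm~1 achieves intact division in time $n^{1+o(1)}$. If either inequality is strictly reversed, intact division is impossible.
\end{theorem}

To compare this with earlier guarantees, consider a grouping fixed in advance, that is, a nonrandom partition $\cP$ of $[K]$. To \emph{recover} $\cP$ is to output exactly the corresponding partition of the nodes. This is the strong group consistency of \citet{source}.

\begin{proposition}\label{prop:fixed}
Assume Conditions~\ref{cond:local} and~\ref{cond:hom}. If a nonrandom $\cP$ cuts at least $n^{\gamma-o(1)}$ edges of $\Gamma$, and $D_{1/2}<\sigma+\gamma$, then recovering $\cP$ is impossible.
\end{proposition}

We may take $\gamma=\beta$ for every grouping with classes of size at most $L$. Hence, whenever $d>1$ and
\[
\sigma+\beta/2<D_{1/2}<\sigma+\beta,
\]
an intact division can be found in almost linear time, although no prescribed grouping of that capacity can be recovered by any method. If $\Gamma$ has no isolated vertex, the partition into single communities has $\gamma=\kappa$, so exact recovery of the communities requires $D_{1/2}\ge1$.

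\medskip\noindent\textbf{Remark.} The threshold can be read from the identity $D^\beta(j,k)=\min_x\max\{I_j(x),I_k(x)-\beta\}$ of Lemma~\ref{lem:minimax}. There are $n^{\sigma+\beta}$ nodes along the boundaries, so any profile $x$ with $I_k(x)<\sigma+\beta$ must be treated as possibly coming from $\C_k$. If also $I_j(x)<\sigma$, then $\C_j$ almost certainly contains a node with that profile. When this happens for every neighboring pair, there is no safe place to draw a boundary.

\subsection{Extension to the Planted Partition Model}\label{sec:ppm}

Now let $Q_{jj}=a$ and $Q_{jk}=b$ for all $j\ne k$, with constants $a>b>0$. Condition~\ref{cond:local} fails, since every community can be confused with every other. Write $h_a(x)=h(x,a)$ and $h_b(x)=h(x,b)$. For $x,y\in[b,a]$, define
\[
\psi(x,y)=h_a(y)+\big(h_b(x)-\kappa\big)_+ ,
\]
and let
\[
\Psi=\min\{\psi(x,y):h_a(x)+h_b(y)\le1\},\qquad\Phi=\min_x\psi(x,x).
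\]

\begin{theorem}\label{thm:ppm}
In the planted partition model, let $K^{1-o(1)}\le L\le(1-\varepsilon_0)K$.
\begin{enumerate}
\item[(a)] Intact division is achievable if $\Psi>1$ and impossible if $\Psi<1$.
\item[(b)] If $\Phi<1$, it is impossible to recover any nonrandom grouping with classes of size at most $L$, including the partition into single communities. For every $\kappa\in(0,1)$ and every ratio $a/b>1$, there is a nonempty open interval of values of $b$ on which $\Phi<1<\Psi$.
\end{enumerate}
\end{theorem}

The procedure behind part (a) knows $a$ and $b$ and starts with an exhaustive search. Unlike Theorem~\ref{thm:sharp}, this result is purely information-theoretic.

\section{Examples}\label{sec:examples}

\subsection{Lattices and Expanders}

Let $\mathcal G$ be an $r$-regular triangle-free graph on $[K]$, with $r$ fixed, in which any two vertices have at most two common neighbors. Let $Q_{jj}=a$, let $Q_{jk}=b$ on the edges of $\mathcal G$, and let all other entries vanish. Take $a>rb>0$. The eigenvalues of $Q$ are at least $a-rb$, so Condition~\ref{cond:local} holds. We have $d=a+rb$, and neighbors in $\mathcal G$ have
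\[
D_t=d-a^{1-t}b^t-a^tb^{1-t}\le d-2\sqrt{ab}.
\]
The other edges of $H$ join vertices at distance two in $\mathcal G$, and for these $D_t(j,k)\ge d-2b>D_t$. Hence $\Gamma=\mathcal G$ and $\phi_{\mathcal G}\le\phi_H=O(\phi_{\mathcal G})$.

If $\mathcal G$ is a $q$-dimensional discrete torus with equal sides, the edge-isoperimetric inequality gives $\phi_{\mathcal G}(L)\asymp KL^{-1/q}$. For $L=n^{\lambda+o(1)}$, Condition~\ref{cond:hom} then holds with $\beta=\kappa-\lambda/q$. Theorem~\ref{thm:sharp} gives the exact trade-off between the capacity of a machine and the signal required.

If $\mathcal G$ is an expander, then $\phi_{\mathcal G}(L)\asymp K$ and $\beta=\kappa$ for every admissible $L$. Thus pieces holding $99\%$ of the network need the same signal as pieces holding $\log\log n$ communities. Every prescribed grouping requires $D_{1/2}\ge1$. The division threshold is always strictly lower, because both inequalities of Theorem~\ref{thm:sharp} hold strictly when $D_{1/2}=1$.

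For instance, take a cubic expander of girth at least five, $a=4b$ and $\sigma=1/4$. Then $D_{1/2}=3d/7$ and $D_0=2d/7$. Recovering the communities, or any prescribed grouping, requires $d\ge7/3$. But $d>1$ already gives $D_0>\sigma$, so intact division is achievable as soon as isolated nodes disappear.

\subsection{Planted Partitions with Weak Contrast}

Let $a/b\to1$ with $\Delta=\sqrt a-\sqrt b$ fixed. After a linear rescaling of $[b,a]$ to $[0,\sqrt2\Delta]$, the functions $h_b$ and $h_a$ converge uniformly to $u^2$ and $(\sqrt2\Delta-u)^2$. In this limit, $\Psi>1$ says that two discs of radii $1$ and $\sqrt{1+\kappa}$, with centers $2\Delta$ apart, are disjoint. The conditions $\Psi>1$ and $\Phi>1$ become, respectively,
\[
\sqrt a-\sqrt b>\frac{1+\sqrt{1+\kappa}}2\qquad\text{and}\qquad\sqrt a-\sqrt b>\sqrt{1+\kappa}.
\]
As $\kappa\to0$, both reduce to the classical condition $\sqrt a-\sqrt b>1$.

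\section{Conclusion and Future Work}\label{sec:concl}

With many communities, dividing a network without breaking any of them can take strictly less signal than recovering them or any prescribed grouping of them. We have found the sharp threshold in two models, and attained it in almost linear time in the first. The results are asymptotic. The tuning parameters of Algorithm~1 were chosen for the proofs, and we have not tested it numerically.

Several questions remain. The two parts of Theorem~\ref{thm:general} need not meet for strongly inhomogeneous $Q$. For the planted partition model, we have not treated capacities polynomially smaller than $K$, or efficient algorithms. It would also be interesting to allow degree correction, where the ties should come mainly from nodes of low degree.

\appendix
\section*{Appendix}

Let $n_k=|\C_k|$. By Chernoff's bound, whp the following hold for all $k$ and $i$: $|n_k-s|\le s^{2/3}$, $|\C_k\cap V_i|\le2s/\log n$, and $\C_k$ has at least $s/3$ hidden nodes. From now on we condition on such a labeling $c$. An intact division of capacity $L$ then induces a partition of $[K]$ with classes of size at most $(1+o(1))L$. Error terms are uniform over nodes and communities.

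Let $N_{vk}$ be the number of neighbors of $v$ in $\C_k$, and let $x_v=(N_{vk}/\log n)_k$. The first lemma replaces these counts by independent variables. It applies to both of our models.

\begin{lemma}\label{lem:poisson}
Suppose the nonzero entries of $Q$ lie in $[1/C,C]$, and let $\theta=1+s^{-1/4}$. There are a constant $C_1$ and a coupling of $A$ with independent variables $Z_{vk}\sim\mathrm{Poi}(\theta Q_{c_vk}\log n)$ such that, whp,
\[
Z_{vk}-C_1\le N_{vk}\le Z_{vk}\le C_1\log n\qquad\text{for all }v,k.
\]
\end{lemma}

\begin{proof}
Let $\mu_{jk}=-\log(1-B_{jk})$. For each ordered pair $(j,k)$, take an independent sequence $\xi^{jk}_1,\xi^{jk}_2,\dots$ of independent uniform elements of $\C_j$. For $j<k$, draw $\mathrm{Poi}(n_jn_k\mu_{jk})$ edges, the $i$th joining $\xi_i^{jk}$ to $\xi_i^{kj}$. Inside $\C_j$, draw $\mathrm{Poi}(n_j^2\mu_{jj}/2)$ edges, the $i$th joining $\xi^{jj}_{2i-1}$ to $\xi^{jj}_{2i}$. Pairs of distinct nodes then have independent multiplicities $m_{uv}\sim\mathrm{Poi}(\mu_{c_uc_v})$. Deleting loops and merging parallel edges gives a graph with the law of $A$.

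Let $M_{jk}$ be the number of terms of $\xi^{jk}$ that were used. Draw independent $M'_{jk}\sim\mathrm{Poi}(\theta n_jQ_{jk}\log n)$ for all ordered pairs. For $v\in\C_j$, let $Z_{vk}$ count the occurrences of $v$ among the first $M'_{jk}$ terms of $\xi^{jk}$. These variables have the required joint law. Whp, for all pairs with $Q_{jk}>0$,
\[
\frac{M_{jk}}{n_jQ_{jk}\log n}=1+O(s^{-1/3}),\qquad\frac{M'_{jk}}{n_jQ_{jk}\log n}=\theta+O(s^{-1/3}).
\]
So $0\le M'_{jk}-M_{jk}=O(s^{3/4}\log n)$, and $N_{vk}\le Z_{vk}$.

The difference $Z_{vk}-N_{vk}$ has three sources. The number of occurrences of $v$ among the surplus terms is conditionally binomial with mean $O(s^{-1/4}\log n)$. The number of loops at $v$ is Poisson with mean $O(\log n/s)$. The loss from parallel edges is $\Sigma=\sum_{u\in\C_k\setminus\{v\}}(m_{uv}-1)_+$, and $E\,s^{\Sigma/2}\le(1+\mu_{jk}^2\sqrt s)^{n_k}=O(1)$. Each of the three exceeds a large constant with probability at most $n^{-3}$. Likewise $P(Z_{vk}>C_1\log n)\le n^{-3}$ for large $C_1$. A union bound over $(v,k)$ completes the proof.
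\end{proof}

We work on the event of Lemma~\ref{lem:poisson} and write $z_v=(Z_{vk}/\log n)_k$. By Stirling's formula, for $q\in[1/C,C]$ and integers $x\log n\le C_1\log n$,
\begin{equation}\label{eq:stirling}
P\{\mathrm{Poi}(\theta q\log n)=x\log n\}=n^{-h(x,q)}e^{O(\log\log n)}.
\end{equation}
Under Condition~\ref{cond:local}, the variables $J_v=I_{c_v}(z_v)$ are independent. Summing \eqref{eq:stirling} over the $(\log n)^{O(1)}$ possible bounded profiles gives
\begin{equation}\label{eq:tail}
P(J_v\ge u)\le(\log n)^{O(1)}n^{-u},\qquad0\le u\le2.
\end{equation}
By Bayes' rule, $\pi_v(k)$ is proportional to $\prod_lB_{kl}^{N_{vl}}(1-B_{kl})^{|\C_l\setminus\{v\}|-N_{vl}}$. Under Condition~\ref{cond:local}, the product of the second factors is $(1+o(1))n^{-d_k}$, so
\begin{equation}\label{eq:post}
\pi_v(k)=(1+o(1))\,\frac{n^{-I_k(x_v)}}{\sum_ln^{-I_l(x_v)}}.
\end{equation}
Note that $I_l(x)<\infty$ exactly when the support of $x$ lies in $S_l$. For $x\ne0$, this holds for at most $C$ values of $l$, and any two of them are adjacent in $H$.

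\begin{lemma}\label{lem:minimax}
Let $j,k$ be adjacent in $H$. Let $x^{(t)}$ have coordinates $Q_{jl}^{1-t}Q_{kl}^t$ for $l\in S_j\cap S_k$, and $0$ elsewhere. Then $D^\beta(j,k)=\min_x\max\{I_j(x),I_k(x)-\beta\}$, and the minimum is attained at some $x^{(t)}$.
\end{lemma}

\begin{proof}
We may assume that $x$ is supported on $S_j\cap S_k$. With $g(t)=D_t(j,k)-\beta t$,
\begin{equation}\label{eq:mix}
(1-t)I_j(x)+t\big(I_k(x)-\beta\big)=g(t)+\sum_lh\big(x_l,x_l^{(t)}\big)\ge g(t).
\end{equation}
This gives one inequality. At $x=x^{(t)}$, direct differentiation gives $I_k-\beta-I_j=g'(t)$, and hence
\begin{equation}\label{eq:tilt}
I_j(x^{(t)})=g(t)-tg'(t),\qquad I_k(x^{(t)})-\beta=g(t)+(1-t)g'(t).
\end{equation}
At a maximizer of $g$ on $[0,1]$ we have $tg'(t)\ge0\ge(1-t)g'(t)$, so both quantities are at most $g(t)$.
\end{proof}

\begin{lemma}\label{lem:profile}
Under Condition~\ref{cond:local}, whp the classes of step 2 correspond one-to-one to the communities. With this correspondence, $\hat Q$ has the same zero entries as $Q$, and $\hat Q_{jk}=Q_{jk}+O(\eta)$. Moreover, every $y_v$ is supported in $S_{c_v}$ and satisfies $\|y_v-z_v\|_\infty\le2\eta$.
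\end{lemma}

\begin{proof}
\emph{Step 1: the filter approximates the projection onto communities.} We use the following bound \citep[Corollary 3.12 and Remark 3.13]{bvh}. Suppose a symmetric $n\times n$ matrix has independent centered entries bounded by $1$, whose variances sum to at most $\nu$ in each row. Then its norm is $O(\sqrt\nu+\sqrt{\log n})$ whp. Thus whp $A$ is within $O(\sqrt{\log n})$ in norm of the matrix $(B_{c_uc_v})_{u,v}$, and the same holds for all principal submatrices.

Fix a fold $i$ and let $\C_k'=\C_k\setminus V_i$. Write $A_i=\bar A+E$, where $\bar A=(B_{c_uc_v})_{u,v\notin V_i}$. Let $P$ project onto the span of the vectors $\one_{\C_k'}$, and let $\Pi_k$ project onto the coordinates in $\C'_k$. These projections commute, and $\Pi_kP$ has rank one. The matrix $\bar A$ has $K$ nonzero eigenvalues, with moduli between $(1-o(1))C^{-1}\log n$ and $(1+o(1))C^2\log n$. By Weyl's inequality, $A_i^2/(2C^2\log n)^2$ has $K$ eigenvalues in $[\gamma_0,1]$, and the rest are $O(1/\log n)$.

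Let $\hat U$ and $\hat\Lambda$ hold the corresponding $K$ orthonormal eigenvectors and eigenvalues of $A_i$. Put $\hat P=\hat U\hat U^T$ and $\epsilon=\|E\|\,\|\hat\Lambda^{-1}\|=O((\log n)^{-1/2})$. Since $(I-P)\bar A=0$,
\[
(I-P)\hat U=(I-P)E\hat U\hat\Lambda^{-1}.
\]
As $P$ and $\hat P$ have equal rank, $\|\hat P-P\|=\|(I-P)\hat U\|\le\epsilon$. Now let $f_k=\|\Pi_k(I-P)\hat U\|_F$. Because $\Pi_kE\Pi_l=0$ for $l\notin S_k$,
\[
f_k^2\le\epsilon^2\sum_{l\in S_k}\|\Pi_l\hat U\|_F^2\le\epsilon^2\sum_{l\in S_k}(1+f_l^2).
\]
Taking the maximum over $k$ gives $\max_kf_k=O(\epsilon)$. From $\hat P-P=(I-P)\hat P-P(I-\hat P)$ we obtain $\|\Pi_k(\hat P-P)\|_F\le f_k+\epsilon$.

On $[\gamma_0,1]$ we have $0\le1-p(y)\le e^{-\gamma_0m/8}\le1/\log n$. For $y=O(1/\log n)$ we have $0\le p(y)\le2^my^{\gamma_0m/2}\le n^{-2}$. So $\|F_i-\hat P\|\le1/\log n$ and $\|\Pi_k(F_i-\hat P)\|_F\le\|\Pi_k\hat U\|_F/\log n+n^{-1}$. Altogether,
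\begin{equation}\label{eq:filter}
\|F_i-P\|^2=O(1/\log n),\qquad\max_k\|(F_i-P)\Pi_k\|_F^2=O(1/\log n).
\end{equation}

\emph{Step 2: the kept sets.} By the second bound in \eqref{eq:filter}, for at least half of the nodes $u\in\C'_k$, column $u$ of $F_i$ is within squared distance $O(1/(s\log n))$ of $\one_{\C'_k}/|\C'_k|$. Such a seed gives $|X\triangle\C'_k|=O(s/\log n)$, and by the first bound this $X$ is kept. Whp such a seed is drawn for every $i$ and $k$. Conversely, any kept set satisfies
\[
(1-2\zeta)|X|\le\one_X^TP\one_X=\sum_k\frac{|X\cap\C'_k|^2}{|\C'_k|}\le|X|\max_k\frac{|X\cap\C'_k|}{|\C'_k|},
\]
so $|X\triangle\C_k|=O(\zeta s)$ for some $k$. This proves the correspondence.

\emph{Step 3: the counts.} The sets obtained from $F_i$ are independent of the edges at any $v\in V_i$. Given such a set with $|X\triangle\C_k|=O(\zeta s)$, the number of neighbors of $v$ in $X\triangle\C_k$ is a sum of independent indicators with mean $O(\zeta\log n)$. It exceeds $\frac12\eta\log n$ with probability at most $(O(\zeta/\eta))^{\eta\log n/2}=n^{-\omega(1)}$. So whp, before resetting, $|y_{vk}-x_{vk}|\le\eta/2$ for all $v,k$. The claims on $y_v$ follow. Finally, the mean of $z_{vk}$ over $\C_j$ is $M'_{jk}/(n_j\log n)=Q_{jk}+O(s^{-1/4})$, and the $y_{vk}$ are bounded. Hence their mean over $X_{1j}$ is $Q_{jk}+O(\eta)$, which gives the claims on $\hat Q$.
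\end{proof}

\begin{lemma}\label{lem:cut}
Given $H$ and $L'\ge2$, one can find in time $n^{1+o(1)}$, whp, a partition of $[K]$ into classes of size at most $L'$ that cuts $O(\log^3K)\,\phi_H(L'/2)$ edges.
\end{lemma}

\begin{proof}
Suppose a bounded-degree graph on $N$ vertices has a cut of $w_0$ edges with at least $N/4$ vertices on each side. The randomized algorithm of \citet{krv} finds a cut of $O(w_0\log^2N)$ edges with $\Omega(N)$ vertices on each side. Its cost is that of polylogarithmically many maximum flow computations, each of which takes time $N^{1+o(1)}$ by \citet{flow}. Repeating it $O(\log n)$ times makes the failure probability at most $n^{-2}$.

Apply this recursively to every class $X$ with $|X|>L'$. Let $\cP^*$ attain $\phi_H(L'/2)$. Its classes meet $X$ in sets smaller than $|X|/2$, and these can be gathered into two sides of size at least $|X|/4$. So splitting $X$ costs $O(\log^2K)$ times the number of edges inside $X$ that $\cP^*$ cuts. The recursion has $O(\log K)$ levels, and the sets on each level are disjoint.
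\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
We work on the event of Lemma~\ref{lem:profile} and identify classes with communities. Then $\hat H=H$, and
\begin{equation}\label{eq:approx}
\hat I_k(y_v)=I_k(y_v)+O(\eta),\qquad I_{c_v}(y_v)=J_v+O\big(\eta\log(1/\eta)\big),
\end{equation}
where the two sides of the first equation are infinite together. By \eqref{eq:tail}, whp all $J_v<1+\delta/2$. Since $I_j(0)=d_j\ge1+\delta$, no $y_v$ vanishes. Hence $\hat c_v$, and every member of $\cL_v$, is equal or adjacent to $c_v$ in $H$.

\emph{Step 1: a graph with bounded components.} Call a community \emph{exceptional} if it contains a node with $J_v\ge\sigma+\delta/2$. By \eqref{eq:tail}, communities are exceptional independently, each with probability at most $n^{-\delta/3}$. Let $T^+$ be the union of $\Gamma_\beta(\sigma+\delta)$ and all edges of $H$ at exceptional communities. Let $R$ bound the component sizes of $\Gamma_\beta(\sigma+\delta)$.

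Suppose a connected set of $R'$ vertices of $T^+$ has $e$ exceptional members. Deleting them leaves at most $1+eC^2$ sets, each connected in $\Gamma_\beta(\sigma+\delta)$. So $R'\le e+(1+eC^2)R$. Fix a constant $R'$ large enough to force $e\ge6/\delta$. The graph $H$ has $O(K)$ connected sets of size $R'$, and each has that many exceptional members with probability $O(n^{-2})$. So whp all components of $T^+$ have fewer than $R'$ vertices.

We now consider the passes through Parts II and III, up to the first one with $L'\le L/(2R')$. There are boundedly many. In each, Lemma~\ref{lem:cut} gives $w\le n^{\beta+o(1)}$, and so $\tau\le\sigma+\beta+o(1)$.

\emph{Step 2: ties stay within components of $T^+$.} Let $j=c_v$ and $k\in\cL_v\setminus\{j\}$. By \eqref{eq:approx}, $I_k(y_v)-\beta\le\sigma+o(1)$. If $\{j,k\}$ is not an edge of $\Gamma_\beta(\sigma+\delta)$, then Lemma~\ref{lem:minimax} forces $I_j(y_v)>\sigma+\delta$, so $j$ is exceptional. In either case $\{j,k\}$ is an edge of $T^+$. Therefore each component of the tie graph lies in a component of $T^+$.

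\emph{Step 3: lists near the boundaries contain the truth.} Because of the random numbering in step 2 of the algorithm, the partitioning routine receives $H$ relabeled by a uniform permutation that is independent of the data. The provisional partition, as a partition of the true communities, can therefore be taken independent of $(J_v)$. Condition on it. Let $\mathcal B$ be the set of communities within $H$-distance $R'$ of an endpoint of a cut edge. These communities contain $O(sw)$ nodes. By \eqref{eq:tail}, the probability that one of these nodes has $J_v\ge\tau-\sqrt\eta/2$ is at most
\[
O(sw)\,(\log n)^{O(1)}\,\frac{n^{-\sqrt\eta/2}}{s(1+w)}=o(1).
\]
By \eqref{eq:approx}, whp $c_v\in\cL_v$ whenever $c_v\in\mathcal B$.

\emph{Step 4: conclusion.} If $c_v\in\mathcal B$, then $\cL_v$ contains $c_v$, and hence also the minimizer $\hat c_v$. The two end in the same class. If $c_v\notin\mathcal B$, the $H$-ball of radius $R'$ around $c_v$ lies in one provisional class. It contains the tie components of both $c_v$ and $\hat c_v$, so again they end in the same class. Thus every pass produces an intact division. A final class has at most $R'L'$ communities, hence at most $2R'L's$ nodes, so the algorithm stops by the last pass considered. The running time was bounded in Section~\ref{sec:cost}.
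\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Write each edge of $\Gamma_\beta(\sigma-\delta)$ as $(j,k)$ with $D^\beta(j,k)\le\sigma-\delta$. Lemma~\ref{lem:minimax} gives $x\ne0$, with nonzero coordinates in $[1/C,C]$, such that
\[
I_j(x)\le\sigma-\delta,\qquad I_k(x)\le\sigma-\delta+\beta.
\]
Let $l$ minimize $I_l(x)$. By \eqref{eq:stirling}, the number of hidden $v\in\C_l$ with $Z_v=\lfloor x\log n\rfloor$ is binomial with mean $n^{\sigma-I_l(x)+o(1)}\ge n^{\delta-o(1)}$. Whp it is at least half its mean, simultaneously for all edges. For these nodes, Lemma~\ref{lem:poisson} shows that $x_v$ has the same support as $x$ and that $x_v=x+o(1)$. By \eqref{eq:post},
\[
\min\{\pi_v(j),\pi_v(k)\}\ge n^{I_l(x)-\sigma+\delta-\beta-o(1)}.
\]
If $\cP$ separates $j$ from $k$, it separates one of them from $l$. These nodes then contribute at least $n^{\delta-\beta-o(1)}$ to $W(\cP)$. Each term of $W(\cP)$ is used by at most $C^2$ edges. Every $\cP$ with classes of size at most $(1+\delta)L$ cuts at least $n^{\beta-o(1)}$ edges, so it has $W(\cP)\ge n^{\delta-o(1)}$. Lemma~\ref{lem:stray} applies.
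\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $D^\beta=\max_t\{D_t-\beta t\}$. The graph $\Gamma_\beta(u)$ has no edges for $u<D^\beta$, and it contains $\Gamma$ for $u\ge D^\beta$. So Theorem~\ref{thm:general}, with $\delta$ small, covers everything except the case $d<1$. In that case, whp $n^{1-d+o(1)}$ hidden nodes have $Z_v=0$. By \eqref{eq:post}, they have $\pi_v(k)=(1+o(1))/K$ for all $k$. Each contributes at least $\varepsilon_0/2$ to $W(\cP)$ for every $\cP$ with classes of size at most $(1+o(1))L$, and Lemma~\ref{lem:stray} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Since $D_t(k,j)=D_{1-t}(j,k)$, the function $D_t$ is symmetric about $1/2$. For an edge $\{j,k\}$ of $\Gamma$ and $x=x^{(1/2)}$, \eqref{eq:tilt} with $\beta=0$ gives $I_j(x)=I_k(x)=D_{1/2}$. Any other $l$ with $I_l(x)<\infty$ is adjacent to $j$, and \eqref{eq:mix} gives $I_j(x)+I_l(x)\ge2D_{1/2}$. So $k$ minimizes $I_l(x)$, and by \eqref{eq:post} a node with $Z_v=\lfloor x\log n\rfloor$ has $\pi_v(k)\ge n^{-o(1)}$.

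At least $n^{\gamma-o(1)}$ communities $j$ are endpoints of an edge of $\Gamma$ cut by $\cP$. Choose one such edge for each. The number of hidden nodes of these communities that have the corresponding profile is a sum of independent indicators, with mean at least $n^{\gamma+\sigma-D_{1/2}-o(1)}$. Hence $W(\cP)\to\infty$ in probability, and Lemma~\ref{lem:stray} applies with $\mathfrak P=\{\cP\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ppm}]
On $[b,a]$, the function $h_a$ decreases and $h_b$ increases. Their sum has minimum $(\sqrt a-\sqrt b)^2$, attained at $z_0=\sqrt{ab}$.

\emph{Step 1: rough estimates when $\Psi>1$.} We have $(\sqrt a-\sqrt b)^2>1$, since otherwise the pair $(z_0,z_0)$ would give $\Psi\le1$. Also $h_b(a)\ge2(\sqrt a-\sqrt b)^2$, because both sides vanish at $a=b$ and their derivatives in $a$ satisfy $\log(a/b)\ge2(1-\sqrt{b/a})$. Hence $h_b(a)>2\kappa$.

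Call a set \emph{dense} if it has $\lfloor s(1-3/\log n)\rfloor$ nodes and spans at least $(a-\zeta)\frac s2\log n$ edges. By Chernoff's bound, whp every $\C_k\setminus V_i$ contains a dense set. Also, whp every subset $Y$ of every community spans at most $(a|Y|^2/s^2+\zeta)\frac s2\log n$ edges. Indeed, there are at most $K4^s$ such sets, and each fails with probability $\exp\{-\Omega(\zeta^2s\log n)\}$.

Fix $\alpha>0$ and a small $\rho>0$. Consider a set $X$ of the above size with $|X\cap\C_k|\le(1-\alpha)s$ for all $k$. Call $X\cap\C_k$ \emph{large} if it has more than $\rho s$ nodes. Let the sizes of the large parts have sum $us$ and sum of squares $\omega s^2$. Then $\omega\le u$ and $\omega\le1-\alpha$. The large parts can be chosen in $e^{O(s)}$ ways and the other nodes in $e^{O(s)}K^{(1-u)s}$ ways. So the number of sets $X$ with given $(u,\omega)$ is at most
\[
\exp\{(\kappa(1-\omega)+o(1))s\log n\}.
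\]
If $X$ is dense, the pairs of $X$ that are not inside a large part carry at least $(a(1-\omega)-2\zeta)\frac s2\log n$ edges. There are at most $(1-\omega)s^2/2$ such pairs, and at most $\rho s^2/2$ of them lie within a community. So the mean number of these edges is at most $(b(1-\omega)+\rho a)\frac s2\log n$. Chernoff's bound with parameter $\log(a/b)$ bounds the probability by
\[
\exp\big\{\big(-\tfrac12(1-\omega)h_b(a)+O(\rho)+o(1)\big)s\log n\big\}.
\]
Since $1-\omega\ge\alpha$ and $h_b(a)>2\kappa$, a union bound shows that for small $\rho$, whp no such $X$ is dense. As $\alpha$ is arbitrary, whp every dense set differs from some community in $o(s)$ nodes.

For each fold $V_i$, find all dense sets outside $V_i$ by exhaustive search, and use them as the kept sets in step 2 of Algorithm~1. For $v\in V_i$, let $y_{vk}$ be the number of neighbors of $v$ in $X_{ik}$, divided by $\log n$. As in Step 3 of the proof of Lemma~\ref{lem:profile}, the error in each count is bounded by a sum of independent indicators with mean $o(\log n)$. So whp $\max_{v,k}|y_{vk}-z_{vk}|=o(1)$.

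\emph{Step 2: achievability.} By compactness, we can fix $\delta>0$ with $1+2\delta\le(\sqrt a-\sqrt b)^2$ such that
\begin{equation}\label{eq:gap}
\psi(x,y)\le1+\delta\quad\Longrightarrow\quad h_a(x)+h_b(y)\ge1+2\delta.
\end{equation}
Let a bar denote truncation to $[b,a]$, which can only decrease $h_a$ and $h_b$. Define
\[
\hat c_v=\arg\max_k\bar y_{vk},\qquad\cL_v=\{\hat c_v\}\cup\{k:\psi(\bar y_{v\hat c_v},\bar y_{vk})\le1+\delta\}.
\]
Pool into one class all communities that occur in a list of size at least two. Make every other community a class of its own, and put $v$ in the piece given by the class of $\hat c_v$.

By \eqref{eq:stirling} and independence, the probability that $\bar z_{vc_v}=y$ and $\max_{k\ne c_v}\bar z_{vk}=x$, with all counts at most $C_1\log n$, is at most $n^{-\psi(x,y)+o(1)}$. There are $O(\log^2n)$ possible pairs $(x,y)$. So whp this pair has $\psi(x,y)\le1+\delta/2$ for every $v$. Hence $c_v\in\cL_v$ for all $v$, and the division is intact.

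It remains to check the capacity. Let $k\in\cL_v\setminus\{c_v\}$, and put $x=\bar y_{vc_v}$ and $y=\bar y_{vk}$. If $k=\hat c_v$, then $y\ge x$, so $h_a(x)+h_b(y)\ge h_a(y)+h_b(y)\ge1+2\delta$. Otherwise $\psi(x,y)\le\psi(\bar y_{v\hat c_v},y)\le1+\delta$, and \eqref{eq:gap} gives the same conclusion. In both cases $h_a(z_{vc_v})+h_b(z_{vk})\ge1+3\delta/2$. By \eqref{eq:stirling} and Markov's inequality, whp at most $Kn^{-\delta}$ pairs $(v,k)$ satisfy this inequality. The pooled class therefore has at most $2Kn^{-\delta}=o(L)$ communities.

\emph{Step 3: impossibility when $\Psi<1$.} Move a minimizing pair $(x,y)$ slightly towards $(a,b)$, so that $\psi(x,y)<1$ and $h_a(x)+h_b(y)<1$. If $y>x$, replace $x$ by $y$. Both inequalities persist, because $\psi(y,y)\le h_a(y)+h_b(y)\le h_a(x)+h_b(y)$. Then increase $x$, if necessary, until $h_b(x)\ge\kappa$ or $x=a$. This also preserves both inequalities.

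Let $\ell(z)=h_b(z)-h_a(z)=z\log(a/b)-a+b$. By Bayes' rule and Lemma~\ref{lem:poisson}, $\pi_v(k)$ is within a constant factor of $n^{\ell(z_{vk})}/\sum_ln^{\ell(z_{vl})}$. Put
\[
\Lambda=\max\{h_b(x),\kappa\}-h_a(x)\ \ge\ \ell(x)\ \ge\ \ell(y).
\]
We claim that, for fixed $v$ and $k\ne c_v$, with probability $1-o(1)$,
\begin{equation}\label{eq:denominator}
\sum_{l\ne c_v,k}n^{\ell(z_{vl})}\le n^{\Lambda+o(1)}.
\end{equation}
By \eqref{eq:stirling} and Markov's inequality, with probability $1-o(1)$ each value $z$ is taken by at most $n^{\kappa-h_b(z)+o(1)}$ of these $z_{vl}$, and only $O(\log n)$ values occur. A value that occurs thus has $h_b(z)\le\kappa+o(1)$, and it contributes at most $n^{\kappa-h_a(z)+o(1)}$. If $h_b(x)\ge\kappa$, then $z\le x+o(1)$, so $h_a(z)\ge h_a(x)-o(1)$. If $x=a$, the last inequality is trivial. This proves the claim.

Let $X$ be the set of hidden nodes with $Z_{vc_v}=\lfloor x\log n\rfloor$. Since $h_a(x)<1$, whp $|X|=n^{1-h_a(x)+o(1)}$. Condition on $X$. For $v\in X$ and $k\ne c_v$, \emph{mark} $(v,k)$ if $Z_{vk}=\lfloor y\log n\rfloor$. Pairs are marked independently, with a common probability $q_n=n^{-h_b(y)+o(1)}$. Put
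\[
\nu=|X|Kq_n=Kn^{1-h_a(x)-h_b(y)+o(1)},
\]
so that $\nu/(K\log K)\to\infty$. A partition $\cP$ with classes of size at most $(1-\varepsilon_0/2)K$ separates $c_v$ from $k$ for at least $\varepsilon_0|X|K/2$ pairs. By Chernoff's bound and a union bound over at most $K^K$ partitions, whp every such $\cP$ separates at least $\varepsilon_0\nu/4$ marked pairs. The event \eqref{eq:denominator} is independent of $X$ and of the mark on $(v,k)$, so whp only $o(\nu)$ marked pairs violate it. Consequently, whp every such $\cP$ satisfies
\[
W(\cP)\ge\nu\,n^{\ell(y)-\Lambda-o(1)}=n^{1-\psi(x,y)-o(1)}\to\infty .
\]
Lemma~\ref{lem:stray} completes part (a).

\emph{Step 4: part (b).} Let $\Phi<1$, and take $x=y$ to be a minimizer. Then $h_a(x)<1$. Also $h_b(x)\ge\kappa$ or $x=a$, since otherwise increasing $x$ would lower $\psi(x,x)$. Repeat Step 3 for a single nonrandom $\cP$. No union bound over partitions is needed, so it suffices that $\nu\ge n^{1-\Phi-o(1)}\to\infty$. We get $W(\cP)\ge n^{1-\Phi-o(1)}$ whp, and Lemma~\ref{lem:stray} applies.

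Finally, fix the ratio $a/b$. As $b$ increases, $\Phi$ varies continuously from $0$ to $\infty$. Choose $b$ with $\Phi=1$. If $y\ge x$, then
\[
h_a(x)+h_b(y)\ge h_a(z_0)+h_b(z_0)>\psi(z_0,z_0)\ge1.
\]
So every pair with $h_a(x)+h_b(y)\le1$ has $y<x$, and therefore $\psi(x,y)>\psi(x,x)\ge1$. Thus $\Psi>1$. By compactness, this remains true when $(a,b)$ is multiplied by any $t<1$ sufficiently close to $1$. Since $h(tx,tq)=t\,h(x,q)$, the new value of $\Phi$ is at most $t<1$.
\end{proof}

\end{document}
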